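\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hF}{\hat{F}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\title{Optimal Sample Complexity for Empirical Risk Minimization\\ of Strict Saddle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
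We determine the sample complexity of empirical risk minimization (ERM) when the losses are $\rho$-Lipschitz and the empirical risk is $(\alpha,\gamma,\tau)$-strict saddle. For $\beta_1$-smooth losses, Gonen and Shalev-Shwartz gave the bound $\max\{\beta_1/\gamma,\rho/\tau,2\rho^2/(\alpha\epsilon)\}$ in expectation. We show that if the strict saddle property holds almost surely, then $O(\rho/\tau+\rho^2\log(1/\delta)/(\alpha\epsilon))$ examples make all empirical minimizers $\epsilon$-optimal with probability $1-\delta$. Both terms are necessary, and neither involves the smoothness, the parameter $\gamma$ or the dimension. We also obtain fast rates when the property fails with a probability that does not decrease with the sample size. If this probability is a small constant, the fast rate begins at about $(\rho/\tau)^2$ examples, which is optimal up to a logarithmic factor.
\end{abstract}

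\section{Introduction}
Algorithmic stability explains why ERM attains dimension-free fast rates on strongly convex problems. Replacing one of $n$ examples moves the minimizer by $O(1/n)$, and the excess risk is of the same order \citep{BE02,SSSS10}. This is now known to hold with exponential tails as well \citep{KZ21,NN26b}.

\citet{GS17} brought the stability argument to \emph{strict saddle} empirical risks. Such a function has no spurious local minima, and wherever its gradient is small it has either a direction of significantly negative curvature or significantly positive curvature in all directions. Examples arise in Principal Component Analysis (PCA), tensor decomposition and dictionary recovery, and they can be minimized efficiently \citep{GHJY15,SQW15,JGNKJ17}.

Their main theorem raises three questions. The first is whether the required sample size must grow as the saddles become flatter or the losses less smooth. The second is whether the bound in expectation can be replaced by an exponential tail, valid for all minimizers at once. The third concerns the hypothesis: in applications the empirical risk is strict saddle only for most samples, so one needs to know what the remaining samples cost. This paper addresses all three.

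\section{Our contribution}
Let $\cW$ be $\reals^d$, or a subset of $\reals^d$ given by regular equality constraints (Section~\ref{sec:constrained}). For each $z\in\cZ$, let $f(\cdot,z)$ be a twice continuously differentiable loss. Given $S=(z_1,\ldots,z_n)\sim\cD^n$, write
\[
F(w)=\bE_{z\sim\cD}[f(w,z)],\qquad \hF_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad M(S)=\operatorname*{arg\,min}_{w\in\cW}\hF_S(w),
\]
and let $w^\star$ minimize $F$ over $\cW$.\footnote{Throughout, these minima are assumed to exist, the random quantities that appear are assumed measurable, and $f(w,z)$ and $\min\hF_S$ are assumed integrable. The letters $C,c$ denote positive absolute constants.} We use two assumptions.

\medskip
\noindent\textbf{(A1)} Every loss $f(\cdot,z)$ is $\rho$-Lipschitz on $\cW$.

\noindent\textbf{(A2)} $|f(w,z)-f(v,z)|\le B$ for all $z$, whenever each of $w,v$ minimizes $F$ or some $\hF_S$.
\medskip

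Let $\delta_0$ be an upper bound on the probability that $\hF_S$ is not $(\alpha,\gamma,\tau)$-strict saddle (Definition~\ref{def:ss}), and put
\[
R=\max\{1,\rho/\tau\}.
\]
\emph{When $\delta_0=0$, our upper bounds do not need (A2) and hold with $B$ replaced by $0$.}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2]$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $n\ge CR$ and $\delta_0\le \delta/(CR)$;
\item[(b)] $n\ge CR^2\log(R/\delta)$ and $\delta_0\le\delta/C$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[
\sup_{\hw\in M(S)}F(\hw)-F(w^\star)\le \frac{C}{n}\left(\frac{\rho^2\log(1/\delta)}{\alpha}+B\right).
\]
\end{theorem}

For $\delta_0=0$, the sample complexity is therefore
\[
O\left(1+\frac{\rho}{\tau}+\frac{\rho^2\log(1/\delta)}{\alpha\epsilon}\right).
\]
Theorem~1 of \citet{GS17} gives $\max\{\beta_1/\gamma,\rho/\tau,2\rho^2/(\alpha\epsilon)\}$ in expectation, where $\beta_1$ bounds the Hessians of the losses. Our bound has no counterpart of $\beta_1/\gamma$. The Hessians may be unbounded, and $\gamma$ may be any positive number. In expectation we also obtain small constants.

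\begin{theorem}\label{thm:mean}
If $n>4R$, then every rule that selects $\hw\in M(S)$ satisfies
\[
\bE[F(\hw)]-F(w^\star)\le\bE[F(\hw)-\hF_S(\hw)]\le\frac{\rho^2}{\alpha n}+4B\delta_0 .
\]
\end{theorem}

The following lower bounds apply to every learning algorithm.

\begin{theorem}\label{thm:lower}
Fix $\rho,\alpha,\gamma>0$, $0<\tau\le\rho/12$, $B\ge4\rho^2(1/\alpha+1/\gamma)$, a sample size $n$ and a learner. Each of the following holds for some problem on $\cW=\reals$ that satisfies (A1) and (A2).
\begin{enumerate}
\item[(i)] Let $\delta\in(0,1/4)$ and $n\ge2\log\frac1{4\delta}$. The empirical risk is always $(\alpha,\gamma,\tau)$-strict saddle, and with probability at least $\delta$ the excess risk is at least $\frac{\rho^2}{96\alpha n}\log\frac1{4\delta}$.
\item[(ii)] Let $n$ be odd. The strict saddle property fails with probability at most $C\sqrt n/R$, and never fails if $n\le R/12$. With probability at least $1/9$ the excess risk is at least $B/(32\sqrt n)$.
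\item[(iii)] Let $\delta_0\in(0,1/2]$. The strict saddle property fails with probability at most $\delta_0$, and with probability at least $1/4$ the excess risk is at least $B\delta_0/(16n)$.
\end{enumerate}
\end{theorem}

Since $B$ may be arbitrarily large, (i) and (ii) show that both terms of the sample complexity are necessary when $\delta_0=0$. For constant $\delta_0$, part (ii) rules out the fast rate up to $n=c\delta_0^2R^2$, so the threshold in Theorem~\ref{thm:main}(b) is optimal up to its logarithm. In that regime (iii) shows that the term $B/n$ is needed. Finally, (ii) with $n$ of order $R$ shows that the term $B\delta_0$ in Theorem~\ref{thm:mean} is needed. We do not determine the best threshold on $n$ in the intermediate range $\delta/R\ll\delta_0\ll\delta$.

\begin{remark}
\citet{GS17} ask only that the empirical risk be strict saddle with high probability. This hypothesis has to be quantified. The examples in Theorem~\ref{thm:lower} meet their definition and their smoothness assumptions, with $\beta_1=\alpha$ in part (ii). Take $\gamma=\alpha$ and $\tau=2\rho/n$ there. Then $n>\max\{\rho/\tau,\beta_1/\gamma\}$ and the property holds with probability $1-O(n^{-1/2})$, yet with constant probability the excess risk is arbitrarily large.
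\end{remark}

\begin{remark}
For constrained problems, \citet{GS17} use a second definition, in which growth inequalities replace the positive curvature condition. Theorems~\ref{thm:main} and~\ref{thm:mean} also hold under that definition, but there we keep a smoothness term in $R$ (Lemma~\ref{lem:growth}).
\end{remark}

\subsection{Our approach}
The term $\beta_1/\gamma$ comes from comparing the Hessians of two empirical risks. We compare only their gradients. On a connected component of the region where the gradient is small, the least eigenvalue of the Hessian cannot pass from $\alpha$ to $-\gamma$. A gradient flow argument then shows that a minimizer of one empirical risk lies in a positively curved component of the other.

For the tail bound, we arrange two independent samples along a discrete cube. An inequality of \citet{NN26a} would apply if the losses of the minimizers were Lipschitz on the whole cube. There are two obstacles. First, different minimizers of one empirical risk may have different losses on a given example. We show that the absence of spurious minima on \emph{nearby} samples forces these losses to almost agree. Second, the cube contains samples on which the strict saddle property fails. A union bound over the neighbors of a sample would already cost $n\delta_0$. We reduce the cost to $O(R\delta_0)$, and for large $n$ to essentially $O(\delta_0)$, using a maximal inequality and a repair theorem from property testing \citep{CS13}.

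\section{Preliminaries}
\subsection{Stability}
We define stability for a set of samples, so that it does not depend on how ties are broken. The parameter $\alpha$ is fixed throughout.

\begin{definition}\label{def:stable}
A set $\cG\subseteq\cZ^n$ is \emph{$k$-stable} if, whenever $S,S'\in\cG$ differ in at most $k$ positions, every $w\in M(S)$ has a corresponding $w'\in M(S')$ with
\begin{equation}\label{eq:stable}
\|w-w'\|\le\frac{\|\nabla\hF_{S'}(w)\|}{\alpha},\qquad
\hF_{S'}(w)-\hF_{S'}(w')\le\frac{\|\nabla\hF_{S'}(w)\|^2}{2\alpha}.
\end{equation}
\end{definition}

If $S$ and $S'$ differ in $j$ positions, then (A1) gives
\begin{equation}\label{eq:grad}
\|\nabla\hF_{S'}(w)-\nabla\hF_S(w)\|\le 2\rho j/n\qquad(w\in\cW).
\end{equation}
In particular, the gradient in \eqref{eq:stable} has norm at most $2\rho j/n$.

\subsection{Strict saddle functions}
\begin{definition}\label{def:ss}
Let $\alpha,\gamma,\tau>0$. A twice continuously differentiable function $\phi$ on $\cW$ is \emph{$(\alpha,\gamma,\tau)$-strict saddle} if all its local minima are global and every $w\in\cW$ satisfies at least one of the following:
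\begin{enumerate}
\item $\|\nabla\phi(w)\|\ge\tau$;
\item $\lmin(\nabla^2\phi(w))\le-\gamma$;
\item $\lmin(\nabla^2\phi(w))\ge\alpha$.
\end{enumerate}
\end{definition}

In \citet{GHJY15} and \citet{GS17}, the third condition asks for $\nabla^2\phi\succeq\alpha I$ on a ball of radius $2\nu$ around a local minimum that is within distance $\nu$ of $w$. This implies our third condition, so our upper bounds cover their definition.

\section{Stability of Strict Saddle Empirical Risks: Unconstrained Setting}\label{sec:unconstrained}
Let $\cW=\reals^d$. The geometric part of our analysis is the following theorem.

\begin{theorem}\label{thm:stable}
If $k<n/(4R)$, then the set of samples whose empirical risk is $(\alpha,\gamma,\tau)$-strict saddle is $k$-stable.
\end{theorem}

A \emph{well} of a strict saddle function $\phi$ is a connected component of the open set $\{\|\nabla\phi\|<\tau\}$ that contains a point with $\lmin(\nabla^2\phi)>-\gamma$. Every minimizer lies in a well. A well need not be convex, so we study it through the gradient flow $\dot u_t=-\nabla\phi(u_t)$.

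\begin{lemma}\label{lem:well}
A well $U$ contains exactly one critical point $w_U$, and this point is a global minimizer. The flow from any $u\in U$ stays in $U$ and converges to $w_U$, and $\|\nabla\phi\|$ does not increase along it. Moreover,
\[
\|u-w_U\|\le\frac{\|\nabla\phi(u)\|}{\alpha},\qquad \phi(u)-\phi(w_U)\le\frac{\|\nabla\phi(u)\|^2}{2\alpha}.
\]
\end{lemma}
\begin{proof}
On $U$, the continuous function $\lmin(\nabla^2\phi)$ takes no value in $(-\gamma,\alpha)$, and somewhere it exceeds $-\gamma$. By connectedness it is at least $\alpha$ on all of $U$. Hence, while the flow is in $U$,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\|\nabla\phi(u_t)\|^2=-2\,\nabla\phi(u_t)^\top\nabla^2\phi(u_t)\nabla\phi(u_t)\le-2\alpha\|\nabla\phi(u_t)\|^2 ,
\end{equation}
so $\|\nabla\phi(u_t)\|\le e^{-\alpha t}\|\nabla\phi(u)\|$. The set $U$ is open, and it contains every point of its closure at which $\|\nabla\phi\|<\tau$. Thus the flow never leaves $U$. Its length is at most $\|\nabla\phi(u)\|/\alpha$, so it exists for all $t\ge0$ and converges to a critical point $p(u)\in U$. Also,
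\[
\phi(u)-\phi(p(u))=\int_0^\infty\|\nabla\phi(u_t)\|^2\,dt\le\frac{\|\nabla\phi(u)\|^2}{2\alpha}.
\]
Since $\|u_t-p(u)\|\le\tau e^{-\alpha t}/\alpha$, the map $p$ is a uniform limit of continuous maps. Its image, the set of critical points in $U$, is therefore connected. These points have positive definite Hessians, so they are isolated. There is consequently only one. It is a local minimum, and hence a global one.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi$ and $\psi$ be $(\alpha,\gamma,\tau)$-strict saddle, with $\|\nabla\psi-\nabla\phi\|\le\xi<\tau/2$ everywhere. Then every minimizer $w$ of $\phi$ lies in a well of $\psi$.
\end{lemma}
\begin{proof}
Let $U$ be the well of $\phi$ that contains $w$, and let $K=\{u\in U:\|\nabla\phi(u)\|\le\tau/2\}$. This set is closed. By Lemma~\ref{lem:well} it is bounded, and the flow of $\phi$ maps it into itself. Let $w'$ minimize $\psi$ over $K$. Following the flow of $\phi$ from $w'$ cannot decrease $\psi$, so
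\[
0\ge\inner{\nabla\psi(w'),\nabla\phi(w')}\ge\|\nabla\phi(w')\|\big(\|\nabla\phi(w')\|-\xi\big).
\]
Thus $\|\nabla\phi(w')\|\le\xi<\tau/2$, and $w'$ is an interior point of $K$. It is then a local minimum of $\psi$ and belongs to a well $U'$ of $\psi$.

The trajectory of the flow of $\phi$ from $w'$, together with its limit $w$, is connected. On this set $\|\nabla\phi\|\le\xi$, and so $\|\nabla\psi\|\le2\xi<\tau$. The whole set therefore lies in $U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:grad}, Lemma~\ref{lem:transfer} applies to $\phi=\hF_S$ and $\psi=\hF_{S'}$ with $\xi=2\rho k/n<\tau/2$. Lemma~\ref{lem:well}, applied to $\psi$, gives \eqref{eq:stable}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:well} also covers the approximate minimizers returned by efficient algorithms. If $\hF_S$ is strict saddle, $\|\nabla\hF_S(w)\|\le\xi<\tau$ and $\lmin(\nabla^2\hF_S(w))>-\gamma$, then $w$ is within $\xi/\alpha$ of $M(S)$. With probability at least $1-\delta-\delta_0$, all such points satisfy the bound of Theorem~\ref{thm:main} with an additional term $\rho\xi/\alpha$.
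\end{remark}

\section{Stability of Strict Saddle Empirical Risks: Constrained Setting}\label{sec:constrained}
Now let $\cW=\{w:c_1(w)=\dots=c_m(w)=0\}$ with $m<d$. The $c_s$ are twice continuously differentiable, and their gradients are linearly independent at each point of $\cW$. The losses are defined on a neighborhood of $\cW$.

\subsection{First and second-order conditions}
Write $D$ for Euclidean derivatives and $\cT(w)$ for the tangent space at $w$. Given $\phi$, let $\lambda(w)$ be the unique multiplier for which
\[
\nabla\phi(w):=D\phi(w)+\sum_s\lambda_s(w)Dc_s(w)
\]
belongs to $\cT(w)$. Let $\nabla^2\phi(w)$ be the quadratic form $D^2\phi(w)+\sum_s\lambda_s(w)D^2c_s(w)$, restricted to $\cT(w)$. These are the gradient and Hessian of the Lagrangian, and Definitions~\ref{def:stable} and~\ref{def:ss} now refer to them. Both are linear in $\phi$, and \eqref{eq:grad} still holds. At a local minimum, $\nabla\phi=0$ and $\nabla^2\phi\succeq0$. Conversely, a point with $\nabla\phi=0$ and $\nabla^2\phi\succ0$ is a local minimum.

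\subsection{Analysis in the constrained setting}
\begin{lemma}\label{lem:manifold}
Lemmas~\ref{lem:well} and~\ref{lem:transfer} and Theorem~\ref{thm:stable} hold in the constrained setting.
\end{lemma}
\begin{proof}
The field $\nabla\phi$ is continuously differentiable and tangent to the closed manifold $\cW$, so its flow stays in $\cW$. For $v\in\cT(w)$ we have
\[
v^\top D(\nabla\phi)(w)\,v=v^\top\nabla^2\phi(w)\,v ,
\]
because each term containing a derivative of $\lambda_s$ is multiplied by $v^\top Dc_s(w)=0$. This identity gives \eqref{eq:flow}, and it shows that critical points with $\nabla^2\phi\succ0$ are isolated. The function $\lmin(\nabla^2\phi)$ is continuous on $\cW$. The proofs in Section~\ref{sec:unconstrained} now apply without change, in the relative topology of $\cW$.
\end{proof}

The constrained definition of \citet{GS17} replaces the third condition of Definition~\ref{def:ss} by the existence of a local minimum $w'$ with
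\begin{equation}\label{eq:growth}
\frac{\|\nabla\phi(w)\|^2}{2\alpha}\ge\phi(w)-\phi(w')\ge\frac\alpha2\|w-w'\|^2 .
\end{equation}
This leaves no gap in the values of $\lmin$, so for this variant we use their comparison of Hessians. Let $\beta$ bound the operator norm of the Lagrangian Hessian $\nabla^2f(w,z)$ for all $w,z$. This bound includes the curvature of the constraints.

\begin{lemma}\label{lem:growth}
Under the variant \eqref{eq:growth}, Theorem~\ref{thm:stable} holds with $R=\max\{1,\rho/\tau,\beta/\gamma\}$.
\end{lemma}
\begin{proof}
At $w\in M(S)$ we have $\|\nabla\hF_{S'}(w)\|\le2\rho k/n<\tau$ and $\lmin(\nabla^2\hF_{S'}(w))\ge-2\beta k/n>-\gamma$. Hence \eqref{eq:growth} holds for $\hF_{S'}$ at $w$, and it implies \eqref{eq:stable}.
\end{proof}

\section{Sample Complexity Bounds for Strict Saddle Empirical Risks}
Let $\cG$ be the set of samples whose empirical risk is strict saddle, so that $\bP(S\notin\cG)\le\delta_0$. This section uses only the stability of $\cG$. It therefore applies to all the settings above.

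\subsection{The bound in expectation}
The leave-one-out proof of \citet{GS17} identifies $\hw$ with a minimizer near the $i$-th leave-one-out solution. That minimizer may depend on $i$, and equal empirical risks do not by themselves give equal losses on $z_i$. We avoid this step by comparing optimal values.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The first inequality holds because $\hF_S(\hw)\le\hF_S(w^\star)$. Let $z'\sim\cD$ be independent of $(S,\hw)$, and let $S^i$ be $S$ with $z_i$ replaced by $z'$. Put $e_i=\hF_{S^i}(\hw)-\min\hF_{S^i}\ge0$. Then
\[
e_i=\frac{f(\hw,z')-f(\hw,z_i)}{n}+\min\hF_S-\min\hF_{S^i}.
\]
As $S$ and $S^i$ have the same law, $\sum_i\bE[e_i]=\bE[F(\hw)-\hF_S(\hw)]$.

Write $g_i=\nabla f(\hw,z_i)$ and $g'=\nabla f(\hw,z')$. Since $n>4R$, the set $\cG$ is $1$-stable. Thus $e_i\le\|g'-g_i\|^2/(2\alpha n^2)$ whenever $S,S^i\in\cG$. From $\sum_ig_i=0$ we get
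\[
\sum_i\|g'-g_i\|^2=n\|g'\|^2+\sum_i\|g_i\|^2\le2n\rho^2 ,
\]
so these terms contribute at most $\rho^2/(\alpha n)$. For each $i$, the remaining case has probability at most $2\delta_0$. In that case take $w'\in M(S^i)$. Since $\hF_S(\hw)\le\hF_S(w')$, (A2) gives
\[
e_i\le(\hF_{S^i}-\hF_S)(\hw)-(\hF_{S^i}-\hF_S)(w')\le 2B/n .
\]
Summing over $i$ gives the term $4B\delta_0$.
\end{proof}

\subsection{The bound with high probability}
Theorem~\ref{thm:main} follows from a more precise statement.

\begin{theorem}\label{thm:tail}
Suppose that $\cG$ is $k$-stable, where $6\le k\le n$, and let
\[
\eta=\min\left\{\frac{400\,n\delta_0}{k},\ 10\delta_0+68\,n\,e^{-k^2/(36n)}\right\}.
\]
If $\delta\in(0,1)$ and $\delta\ge400\eta$, then with probability at least $1-\delta$,
\[
\sup_{\hw\in M(S)}F(\hw)-F(w^\star)\le\frac{2424\,\rho^2}{\alpha n}\log\frac{14}{\delta}+\frac{52B\eta}{n\delta}.
\]
\end{theorem}

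\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=\lfloor n/(5R)\rfloor$. For $n\ge30R$ we have $k\ge6$ and $k\ge n/(6R)$, and $\cG$ is $k$-stable by Theorem~\ref{thm:stable}. Hence
\[
\eta\le\min\big\{2400R\delta_0,\ 10\delta_0+68\,n\,e^{-n/(36R)^2}\big\}.
\]
Moreover, $ne^{-n/(36R)^2}\le2(36R)^2e^{-n/(2(36R)^2)}$. For large $C$, each of (a) and (b) therefore gives $400\eta\le\delta$. If $\delta_0=0$, then $\eta=0$.
\end{proof}

The proof of Theorem~\ref{thm:tail} takes place on the cube $Q=\{\pm1\}^n$, with the uniform measure and the Hamming distance $d_H$. We write $x^i$ for $x$ with its $i$-th sign flipped. The bounded differences inequality, applied to both tails of $d_H(\cdot,A)$, gives the standard estimate
\begin{equation}\label{eq:conc}
\bP(A)\ge1/2\quad\Longrightarrow\quad\bP\big(d_H(x,A)\ge s\big)\le2e^{-s^2/n}.
\end{equation}

Our first lemma will control ties. It says that if $G\subseteq Q$ is large, then a typical vertex is close to an edge of $G$ in every direction simultaneously.

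\begin{lemma}\label{lem:edges}
Let $G\subseteq Q$ and $\theta=\bP(x\notin G)$. Put $G_i=\{y:y\in G,\ y^i\in G\}$ and $d_i(x)=d_H(x,G_i)\in[0,\infty]$. For $0<s\le n$,
\[
\bP\Big(\sum_{i=1}^n d_i(x)>s\Big)\le\frac{4\theta n}{s}.
\]
\end{lemma}
\begin{proof}
Order the coordinates uniformly at random, independently of $x$, and let $\pi(i)$ be the position of $i$. Let $\mathcal A$ be the event that $\pi(i)\le d_i(x)$ for some $i$. We estimate its probability in two ways.

First fix the order. Let $p_j(x)$ be the fraction of points outside $G$ in the subcube through $x$ in which the first $j$ coordinates of the order are free. Then $p_n,p_{n-1},\ldots,p_0$ is a nonnegative martingale with mean $\theta$. Suppose that $j=\pi(i)\le d_i(x)$. Every edge of this subcube in direction $i$ has an endpoint at distance at most $j-1<d_i(x)$ from $x$. That endpoint is not in $G_i$, so the edge is not contained in $G$. Hence $p_j(x)\ge1/2$. Doob's inequality gives $\bP(\mathcal A)\le2\theta$.

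Next fix $x$, and reveal the positions $\pi(i)$ in decreasing order of $d_i(x)$. If $\mathcal A$ has not occurred when $i$ is reached, then all positions up to $d_i(x)$ are still vacant. Thus
\[
\bP(\mathcal A^c\mid x)\le\prod_i\big(1-d_i(x)/n\big)_+\le\exp\Big(-\sum_id_i(x)/n\Big).
\]
It follows that $(1-e^{-s/n})\,\bP(\sum_id_i>s)\le2\theta$. Finally, $1-e^{-s/n}\ge s/(2n)$.
\end{proof}

The second lemma is a concentration inequality for maps that are defined on part of the cube and are Lipschitz only at short distances. It is proved in Appendix~\ref{app:cube}.

\begin{lemma}\label{lem:local}
Let $k\ge6$, $b>0$ and $\emptyset\neq H=-H\subseteq Q$. Suppose that $a:H\to\reals^n$ is odd, and that $\|a(x)-a(y)\|_\infty\le b\,d_H(x,y)$ whenever $d_H(x,y)\le k$. Then for $t\ge1$,
\[
\bP\big(x\in H,\ \inner{x,a(x)}>48nbt\big)\le3e^{-t}+32n\zeta,\qquad
\zeta=\min_{s\in\{1,\ldots,\lfloor k/6\rfloor+1\}}\bP\big(d_H(x,H)=s\big).
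\]
\end{lemma}

We now evaluate the minimizers of one sample on an independent sample.

\begin{lemma}\label{lem:ghost}
In the setting of Theorem~\ref{thm:tail}, let $S,S'\sim\cD^n$ be independent, and put
\[
\Gamma=\sup_{w\in M(S)}\hF_{S'}(w)-\min\hF_{S'},\qquad \kappa=\frac{404\rho^2}{\alpha n}.
\]
Then $\bP(\Gamma>\kappa t)\le3e^{-t}+\eta$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The claim is trivial for $t<1$, so let $t\ge1$.

\medskip\noindent\textbf{First step (passing to the cube).}
Draw $2n$ independent examples $z_i^{\pm}$, and let $S_x=(z_i^{x_i})_{i\le n}$ for $x\in Q$. For uniform $x$, the pair $(S_x,S_{-x})$ has the law of $(S,S')$. Condition on the examples, and set
\[
G=\{x:S_x\in\cG\},\qquad\theta=\bP(x\notin G),\qquad h_i=\frac{f(\cdot,z_i^+)-f(\cdot,z_i^-)}{2n},\qquad b=\frac{2\rho^2}{\alpha n^2}.
\]
Abbreviate $\hF_x=\hF_{S_x}$ and $M(x)=M(S_x)$. The function $\hF_x-\sum_ix_ih_i$ does not depend on $x$.

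\medskip\noindent\textbf{Second step (ties).}
Let $h_i^+(x)$ and $h_i^-(x)$ be the supremum and infimum of $h_i$ on $M(x)$, and let $\omega_i=h_i^+-h_i^-$. If $y\in G_i$ and $w\in M(y)$, then \eqref{eq:stable} and \eqref{eq:grad} give
\[
\min\hF_y-2y_ih_i(w)=\hF_{y^i}(w)\in\big[\min\hF_{y^i},\ \min\hF_{y^i}+b\big].
\]
The interval does not depend on $w$, so $\omega_i(y)\le b/2$. If $\delta_0=0$, then $G=Q$ almost surely, and this shows that $h_i^\pm$ are finite. Otherwise they are finite by (A2).

Each $h_i$ is $(\rho/n)$-Lipschitz. The distance bound in \eqref{eq:stable}, used in both directions, gives
\begin{equation}\label{eq:hlip}
|h_i^\pm(x)-h_i^\pm(y)|\le b\,d_H(x,y)\qquad(x,y\in G,\ d_H(x,y)\le k).
\end{equation}
Call $x$ \emph{regular} if $\max_id_i(x)\le k$ and $\sum_id_i(x)\le n$. Comparing a regular $x\in G$ with a nearest point of each $G_i$, we obtain
\begin{equation}\label{eq:osc}
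\sum_i\omega_i(x)\le\sum_i\big(b/2+2b\,d_i(x)\big)\le5nb/2 .
\end{equation}

\medskip\noindent\textbf{Third step (concentration).}
On $H=G\cap(-G)$, define $a_i(x)=h_i^+(-x)-h_i^+(x)$. This map is odd, and by \eqref{eq:hlip} it satisfies the hypothesis of Lemma~\ref{lem:local} with $2b$ in place of $b$. Suppose that $x\in H$ and that $x$ and $-x$ are regular. For $w\in M(x)$ and $w'\in M(-x)$,
\begin{align*}
\hF_{-x}(w)-\hF_{-x}(w')&\le\hF_{-x}(w)-\hF_{-x}(w')+\hF_x(w')-\hF_x(w)\\
&=2\sum_ix_i\big(h_i(w')-h_i(w)\big)\le2\inner{x,a(x)}+10nb,
\end{align*}
where the last step uses \eqref{eq:osc} at $x$ and $-x$. If also $\inner{x,a(x)}\le96nbt$, then $\Gamma\le202nbt=\kappa t$. Hence, conditionally on the examples and provided that $H\ne\emptyset$,
\begin{equation}\label{eq:budget}
\bP(\Gamma>\kappa t)\le3e^{-t}+2\theta+2\,\bP(x\text{ is not regular})+32n\zeta .
\end{equation}

\medskip\noindent\textbf{Fourth step (the exceptional probability).}
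By Lemma~\ref{lem:edges} with $s=k$, a vertex fails to be regular with probability at most $4\theta n/k$. The sets in the definition of $\zeta$ are disjoint subsets of $Q\setminus H$, and there are at least $k/6$ of them. So $\zeta\le12\theta/k$, and the last three terms of \eqref{eq:budget} sum to at most $400\theta n/k$.

For the second estimate, suppose that $\theta\le1/4$. Then $H$ and all the $G_i$ have measure at least $1/2$. By Lemma~\ref{lem:edges} with $s=n$ and by \eqref{eq:conc},
\[
\bP(x\text{ is not regular})\le4\theta+2ne^{-k^2/n},\qquad\zeta\le2e^{-k^2/(36n)} .
\]
The same three terms now sum to at most $10\theta+68ne^{-k^2/(36n)}$. If $\theta>1/4$, this expression exceeds $1$. If $H=\emptyset$, then $\theta\ge1/2$ and both expressions exceed $1$. The two resulting bounds on $\bP(\Gamma>\kappa t)$ thus hold in all cases. Averaging over the examples and using $\bE[\theta]\le\delta_0$ proves the lemma.
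\end{proof}

It remains to replace $\hF_{S'}$ by $F$. Integrating directly over an exceptional event of probability $q$ would cost $Bq$. The next lemma, proved in Appendix~\ref{app:omitted}, saves a factor of $n$.

\begin{lemma}\label{lem:mean}
Let $T$ be the average of $n$ independent variables with values in $[-B,B]$, and let $X\ge0$. If $T\le X$ outside an event of probability $q\le1/96$, then $\bE[T]\le3\,\bE[X]+13Bq/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $\cE=\{\Gamma>\kappa\log(3/\eta)\}$, with $\cE=\emptyset$ if $\eta=0$. Let $X=\Gamma$ outside $\cE$ and $X=0$ on $\cE$. By Lemma~\ref{lem:ghost}, $\bP(\cE)\le2\eta$ and $\bP(X>\kappa t)\le6e^{-t}$ for all $t\ge0$. Integration gives $\bE[e^{X/(2\kappa)}]\le7$. By the inequalities of Jensen and Markov, with probability at least $1-\delta$ over $S$,
\[
\bE[X\mid S]\le2\kappa\log(14/\delta)\qquad\text{and}\qquad\bP(\cE\mid S)\le4\eta/\delta\le1/100 .
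\]
Fix such an $S$ and any $\hw\in M(S)$. The variable $T=\hF_{S'}(\hw)-\hF_{S'}(w^\star)$ has mean $F(\hw)-F(w^\star)$, and $T\le X$ outside $\cE$. If $\eta=0$, take expectations over $S'$. Otherwise apply Lemma~\ref{lem:mean}, using (A2).
\end{proof}

\section{Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All three examples have the form
\[
f(w,z)=g(w)-\rho zw/4,\qquad z\in\{-1,0,1\}.
\]
Here $g$ is smooth and even, $\min g=0$, $|g'|\le3\rho/4$, $g''$ has compact support, and $g'(w)>\rho/2$ for large $w$. Thus (A1) holds, the Hessians are bounded and Lipschitz, and all minima exist. We verify the strict saddle property in the stronger form described after Definition~\ref{def:ss}, with $\nu=\tau/\alpha$.

We use two distributions $\cD_\pm$ with means $\pm\mu$. Say that the learner \emph{errs} if it outputs $w\le0$ under $\cD_+$, or $w>0$ under $\cD_-$. In either case $F(w)\ge0$, so the excess risk is at least $-\min F$. In (i) and (ii) the distributions are supported on $\{\pm1\}$ and $\mu\le1/2$. Their Kullback--Leibler divergence is then $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$. By the two-point testing bound \citep[Theorem~2.2]{Tsy09}, under one of them the learner errs with probability at least $\frac14e^{-3n\mu^2}$.

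\medskip\noindent\textbf{Part (i).}
Choose $g$ convex, with $g''=\alpha$ wherever $|g'|\le\rho/2$. The empirical minimizer has $|g'(\hw)|\le\rho/4$. Therefore $\hF_S''=\alpha$ within distance $2\tau/\alpha$ of $\hw$, and $|\hF_S'|\ge\tau$ beyond distance $\tau/\alpha$. So $\hF_S$ is always strict saddle. We have $\min F=-\rho^2\mu^2/(32\alpha)$. Take $\mu^2=\frac1{3n}\log\frac1{4\delta}$.

\medskip\noindent\textbf{Part (ii).}
Let $L=B/(4\rho)\ge\rho/\alpha$. Choose $g$ with $0\le g''\le\alpha$ such that $g=0$ on $[-L,L]$, $g''=\alpha$ wherever $\tau\le|g'|\le\rho/2$, and $g'(L+\rho/\alpha)\ge\rho/2$. For instance, let $g''$ rise from $0$ to $\alpha$ on $[L,L+\tau/\alpha]$. All minimizers lie in $[-2L,2L]$, so (A2) holds.

If $|\sum_iz_i|\ge12n/R$, then $3\tau\le|g'(\hw)|\le\rho/4$, and $\hF_S$ is strict saddle as in part (i). The sum $\sum_iz_i$ is odd, so this always happens when $n\le R/12$. In general, at most $24n/R$ odd integers have absolute value less than $12n/R$, and each is attained with probability $O(n^{-1/2})$. This bounds the failure probability by $C\sqrt n/R$.

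Take $\mu=1/(2\sqrt n)$. Then $\min F\le-\rho\mu L/4=-B/(32\sqrt n)$, and $\frac14e^{-3/4}>1/9$.

\medskip\noindent\textbf{Part (iii).}
Again let $L=B/(4\rho)$, which is at least $\rho/\alpha+\rho/\gamma$. Choose a double well $g$ with minima at $\pm L$, such that $g''=\alpha$ within distance $\rho/(2\alpha)$ of $\pm L$, $g''=-\gamma$ within distance $\rho/(2\gamma)$ of $0$, and $|g'|\ge\rho/2$ elsewhere. Then $g$ is strict saddle, and (A2) holds as before.

Under $\cD_\pm$, let $z=\pm1$ with probability $\mu=\delta_0/n$, and let $z=0$ otherwise. With probability at least $1-\delta_0\ge1/2$ all examples are zero, and then $\hF_S=g$. On this sample the learner errs with probability at least $1/2$ under one of the two distributions. Finally, $\min F\le-\rho\mu L/4=-B\delta_0/(16n)$.
\end{proof}

\section{Application to PCA}
We illustrate how the hypotheses of Theorem~\ref{thm:main} are checked on the main example of \citet{GS17}. Rates of this order are known for PCA by specialized arguments \citep{BBZ07,RW20}. Let $\cW$ be the unit sphere, $\|z\|\le1$ and $f(w,z)=-\frac12\inner{w,z}^2$. We may take $\rho=1$ and $B=1/2$. Let $G_{1,2}>0$ be the gap between the two largest eigenvalues of $\bE[zz^\top]$.

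\begin{lemma}
If the two largest eigenvalues of a symmetric matrix $A$ differ by at least $g>0$, then $\phi(w)=-\frac12w^\top Aw$ is $(g/2,g/2,g/4)$-strict saddle on the sphere.
\end{lemma}
\begin{proof}
Let $\lambda=w^\top Aw$ and $P=I-ww^\top$, and let $\mu$ be the largest eigenvalue of $PAP$ on $w^\perp$. Then $\nabla\phi(w)=-PAw$ and $\lmin(\nabla^2\phi(w))=\lambda-\mu$. In particular, local minima are leading eigenvectors. The matrix $A'=\lambda ww^\top+PAP$ satisfies $\|A-A'\|=\|\nabla\phi(w)\|$, and its two largest eigenvalues differ by at most $|\lambda-\mu|$. If $\|\nabla\phi(w)\|<g/4$, Weyl's inequality gives $|\lambda-\mu|\ge g/2$.
\end{proof}

Let $A=\frac1n\sum_iz_iz_i^\top$. The Frobenius norm of $A-\bE[A]$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. For $n\ge64/G_{1,2}^2$, it is at most $G_{1,2}/4$ except with probability $\delta_0=e^{-nG_{1,2}^2/128}$. The lemma then applies with $g=G_{1,2}/2$. By Theorem~\ref{thm:main}(a), in every dimension the sample complexity is
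\[
O\left(\frac{\log(1/(G_{1,2}\delta))}{G_{1,2}^2}+\frac{\log(1/\delta)}{G_{1,2}\,\epsilon}\right).
\]

\section{Related Work}
\subsection{High-probability bounds from stability}
\citet{FV19} and \citet{BKZ20} proved nearly optimal tail bounds for uniformly stable algorithms. \citet{KZ21} derived fast rates under a Bernstein condition, with an extra factor $\log n$. \citet{NN26a} removed this factor from the underlying moment inequality. We use their estimate on the cube (Lemma~\ref{lem:NN}), and their proof also passes to the cube through two copies of the sample. These results require stability at every sample. Stability on a set of high probability goes back to \citet{KN02}, whose deviation bounds are at the slow scale $n^{-1/2}$.

\subsection{Fast rates under growth conditions}
\citet{CP18} and \citet{LY21} study stability under the Polyak--{\L}ojasiewicz condition and quadratic growth. The result closest to ours is due to \citet{NN26b}. They obtain excess risk $O(\rho^2\log(1/\delta)/(\alpha n))$ when the empirical risk grows quadratically away from its set of minimizers. They allow several minimizers, which they handle through mixed differences of the optimal value.

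A strict saddle function need not have quadratic growth. Indeed, no Lipschitz function on $\reals^d$ with a bounded set of minimizers has it. Once Theorem~\ref{thm:stable} is available, the case $\delta_0=0$ of Theorem~\ref{thm:tail} is a local analogue of their result. The main additions here are Theorem~\ref{thm:stable}, the treatment of $\delta_0>0$ in Lemmas~\ref{lem:edges} and~\ref{lem:local}, and the lower bounds on the sample size at which the fast rate begins. Part (i) of Theorem~\ref{thm:lower} is the usual two-point argument.

\subsection{Assumptions on the expected risk}
The second theorem of \citet{GS17} places its geometric assumptions on $F$, as do \citet{MBM18}, \citet{LTW19}, \citet{YWM22} and \citet{ZEI26}. These bounds depend on the dimension and are not comparable with ours. \citet{MBM18} and \citet{LTW19} match the minima of two functions whose gradients and Hessians are both uniformly close. Lemma~\ref{lem:transfer} needs only close gradients, but assumes that both functions are strict saddle.

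\appendix
\section{Concentration on the Cube: Complete Proof}\label{app:cube}
We prove Lemma~\ref{lem:local} in stages. We first treat Lipschitz maps, then maps with few steep edges, and finally partially defined maps. For a function $u$ on $Q$, write $\Delta_ju(x)=u(x)-u(x^j)$. The operators $\Delta_j$ are self-adjoint and commute. A real function is \emph{$b$-Lipschitz} if $|\Delta_ju|\le b$ for all $j$. Odd functions have mean zero, so the Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\bE\|u\|^2\le\frac14\sum_j\bE\|\Delta_ju\|^2\qquad\text{for odd }u:Q\to\reals^n .
\end{equation}

The first lemma is a form of Proposition~1 of \citet{NN26a}. We reproduce their fixed point argument in the version needed here.

\begin{lemma}\label{lem:NN}
If $v:Q\to\reals^n$ is odd and has $b$-Lipschitz coordinates, then $\bP(\inner{x,v(x)}>9nbt)\le3e^{-t}$ for $t\ge1$.
\end{lemma}
\begin{proof}
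Let $u=v/(8nb)$, so that $|u_i|\le1/8$. Let $U$ be uniform on $[-1,1]^n$. Call $x\in Q$ \emph{fixed} if $x_i(U_i+u_i(x))>0$ for all $i$, and let $N$ be the number of fixed points. Then $\bE[N]=\bE_x\prod_i(1+x_iu_i(x))$.

Given that $x$ is fixed, the $U_i$ are independent and uniform on intervals of length at least $7/8$. A point $y$ at distance $j\ge1$ from $x$ is also fixed only if $U_i$ lies between $-u_i(x)$ and $-u_i(y)$ whenever $x_i\neq y_i$. This has conditional probability at most $(j/(7n))^j$. Since $\binom nj\le(en/j)^j$,
\[
(\bE N)^2\le\bE[N^2]\le\bE[N]\sum_{j\ge0}(e/7)^j\le2\,\bE[N].
\]
Thus $\bE[N]\le2$. As $1+s\ge e^{s-s^2}$ for $|s|\le1/8$, we get $\bE\exp(\inner{x,u}-\|u\|^2)\le2$. Hence $\inner{x,u}\le t+\|u\|^2$ except with probability $2e^{-t}$.

By \eqref{eq:poincare}, $\bE\|u\|\le1/16$. The function $\|u\|$ is $1/(8\sqrt n)$-Lipschitz, so by bounded differences $\|u\|\le1/16+\sqrt{t/128}$ except with probability $e^{-t}$. In that case $\|u\|^2\le t/8$.
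\end{proof}

The next statement is the bound behind the edge tester for the Lipschitz property, due to \citet{CS13}. Their proof uses matchings and alternating paths. We include a proof by linear programming duality.

\begin{lemma}\label{lem:repair}
For every $g:Q\to\reals$ and $b>0$, there is a $b$-Lipschitz $\tilde g$ with
\[
\bP(g\ne\tilde g)\le\sum_i\bP(|\Delta_ig|\ge b).
\]
\end{lemma}
\begin{proof}
Let $\tilde g$ minimize $\sum_x|g(x)-\tilde g(x)|$ subject to $\Delta_j\tilde g(x)\le b$ for all $j,x$. Let $\lambda_j(x)\ge0$ be optimal multipliers, and put $\varphi_j=\Delta_j\lambda_j$. By stationarity, $\sigma=\sum_j\varphi_j$ takes values in $[-1,1]$ and equals $\operatorname{sign}(g-\tilde g)$ wherever $g\ne\tilde g$. By complementary slackness, $\varphi_j>0$ only where $\Delta_j\tilde g=b$, and $\varphi_j<0$ only where $\Delta_j\tilde g=-b$.

Let $\chi_i=\pm1$ where $\Delta_i\tilde g=\pm b$, and let $\chi_i=0$ elsewhere. Then $\chi_i\varphi_i=|\varphi_i|$. Since $\Delta_i\chi_i=2\chi_i$ and $\Delta_j\varphi_j=2\varphi_j$, for $j\ne i$ we have
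\[
\bE[\chi_i\varphi_j]=\tfrac14\,\bE[\Delta_j\chi_i\cdot\Delta_i\varphi_j].
\]
The product on the right is nonnegative at every point. Indeed, if $\Delta_j\chi_i(x)>0$, then $\Delta_j\Delta_i\tilde g(x)>0$, which means that $\Delta_j\tilde g(x)>\Delta_j\tilde g(x^i)$. The first of these numbers exceeds $-b$ and the second is less than $b$, so $\varphi_j(x)\ge0\ge\varphi_j(x^i)$. The case $\Delta_j\chi_i(x)<0$ is symmetric. Therefore
\[
\bE|\varphi_i|\le\bE[\chi_i\sigma]=\tfrac12\,\bE[\chi_i\Delta_i\sigma]\le\bP(\chi_i\Delta_i\sigma>0).
\]
If $\chi_i(x)=1$ and $\sigma(x)>\sigma(x^i)$, then $g(x)\ge\tilde g(x)$ and $g(x^i)\le\tilde g(x^i)$, so $\Delta_ig(x)\ge b$. The case $\chi_i(x)=-1$ is symmetric. Hence $\bE|\varphi_i|\le\bP(|\Delta_ig|\ge b)$. Finally, $\bP(g\ne\tilde g)\le\bE|\sigma|\le\sum_i\bE|\varphi_i|$.
\end{proof}

Repairing $n$ coordinates separately and taking a union bound would lose a factor of $n$. The next lemma avoids this loss by truncating the vector of errors.

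\begin{lemma}\label{lem:steep}
Let $v:Q\to\reals^n$ be odd, and let $\iota=\sum_j\bP(\|\Delta_jv\|_\infty\ge b)$. Then for $t\ge1$,
\[
\bP\big(\inner{x,v(x)}>12nbt\big)\le3e^{-t}+16\iota .
\]
\end{lemma}
\begin{proof}
Call an edge $\{x,x^j\}$ \emph{steep} if $\|\Delta_jv(x)\|_\infty\ge b$. Apply Lemma~\ref{lem:repair} to each $v_i$ and take odd parts. This gives an odd map $\tilde v$ with $b$-Lipschitz coordinates and $\bP(v_i\ne\tilde v_i)\le2\iota$ for each $i$. Put $r=v-\tilde v$. By Lemma~\ref{lem:NN}, it suffices to show that $\bP(\inner{x,r(x)}>3nb)\le16\iota$.

Let $s(x)$ be the projection of $r(x)$ onto the Euclidean ball of radius $4nb$ around $0$. The map $s$ is odd. On a steep edge, $\|\Delta_js\|\le8nb$. On any other edge,
\[
\|\Delta_js(x)\|^2\le\|\Delta_jr(x)\|^2\le4b^2\,\big|\{i:r_i(x)\ne0\text{ or }r_i(x^j)\ne0\}\big| .
\]
Consequently,
\[
J:=\sum_j\bE\|\Delta_js\|^2\le64n^2b^2\iota+16n^2b^2\iota=80n^2b^2\iota,\qquad \bE\|s\|^2\le J/4 .
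\]
Let $\bar s_i(x)=(s_i(x)+s_i(x^i))/2$ and $Y=\sum_ix_i\bar s_i$, and write $\partial_ju=x_j\Delta_ju/2$. Since $\bar s_i$ does not depend on $x_i$, expanding in $x_i$ and $x_j$ gives
\[
\bE[Y^2]=\sum_i\bE[\bar s_i^2]+\sum_{i\ne j}\bE[\partial_j\bar s_i\,\partial_i\bar s_j]\le\bE\|s\|^2+\sum_{i,j}\bE[(\partial_js_i)^2]\le J/2 .
\]
By Markov's inequality, $\bP(\|s\|>2nb)\le5\iota$ and $\bP(Y>2nb)\le10\iota$. Also, $x$ lies on a steep edge with probability at most $\iota$.

Suppose that none of these three events occurs. Then $r(x)=s(x)$. For every $i$ we have $\|r(x^i)\|\le2nb+2b\sqrt n\le4nb$, so $r(x^i)=s(x^i)$ as well. It follows that $|r_i(x)-\bar s_i(x)|=|\Delta_ir_i(x)|/2\le b$. Thus $\inner{x,r(x)}\le Y+nb\le3nb$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $k_0=\lfloor k/6\rfloor\ge1$ and $H_\ell=\{x:d_H(x,H)\le\ell\}$. We extend $a$ to $H_{k_0}$ by a local version of McShane's formula:
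\[
A_i(x)=\min\big\{a_i(y)+3b\,d_H(x,y):\ y\in H,\ d_H(x,y)\le k/2\big\}.
\]
Let $y$ attain the minimum, and let $y_0$ be a point of $H$ nearest to $x$. Then $d_H(y,y_0)\le k$, so
\[
3b\big(d_H(x,y)-d_H(x,y_0)\big)\le a_i(y_0)-a_i(y)\le b\big(d_H(x,y)+d_H(x,y_0)\big).
\]
Hence $d_H(x,y)\le2d_H(x,H)$. In particular, $A=a$ on $H$. If $x'\in H_{k_0}$ is a neighbor of $x$, then $d_H(x',y)\le2k_0+1\le k/2$, so $A_i(x')\le A_i(x)+3b$.

Choose $\ell\in\{0,\ldots,k_0\}$ with $\bP(d_H(x,H)=\ell+1)=\zeta$. The set $H_\ell$ is symmetric. Define $v(x)=(A(x)-A(-x))/2$ on $H_\ell$, and $v=0$ elsewhere. Then $v$ is odd and equals $a$ on $H$. An edge with $\|\Delta_jv\|_\infty\ge4b$ must join $H_\ell$ to a point at distance $\ell+1$ from $H$. Therefore $\sum_j\bP(\|\Delta_jv\|_\infty\ge4b)\le2n\zeta$. Apply Lemma~\ref{lem:steep} with $4b$ in place of $b$.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}
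\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We may assume that $\mu=\bE[T]\ge0$. Let $\cE$ be the exceptional event, $Y=T-\mu$ and $s^2=\bE[Y^2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mu}
(1-q)\mu=\bE[T\mathbf 1_{\cE^c}]+\bE[Y\mathbf 1_{\cE}]\le\bE[X]+s\sqrt q .
\end{equation}
It remains to bound $s\sqrt q$, and we may assume that $s>0$. The variable $Y$ is a sum of independent centered terms bounded by $2B/n$, so $\bE[Y^4]\le3s^4+4s^2B^2/n^2$. By H\"older's inequality,
\[
\bE[Y_+]=\frac12\bE|Y|\ge\frac{s^3}{2\sqrt{\bE[Y^4]}}\ge\frac{s^2}{2\sqrt{3s^2+4B^2/n^2}}=:\Lambda .
\]
Outside $\cE$ we have $Y_+\le X$, so $\Lambda\le\bE[X]+s\sqrt q$. If $s\sqrt q\le\Lambda/2$, this gives $s\sqrt q\le\bE[X]$. Otherwise $s^2\le16q(3s^2+4B^2/n^2)$. Since $q\le1/96$, we then have $s^2\le128qB^2/n^2$, and so $s\sqrt q\le12Bq/n$. In both cases \eqref{eq:mu} gives $(1-q)\mu\le2\,\bE[X]+12Bq/n$, which proves the lemma.
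\end{proof}

\end{document}
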